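\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\bC}{\mathbf C}
\newcommand{\Id}{\mathrm{Id}}

\title{Efficient Estimation of Overnight GARCH-It\^o Models\\ with and without Overnight Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overnight GARCH-It\^o model summarizes whole-day volatility dynamics by seven GARCH parameters. From $n$ days with $m$ intraday prices each, the weighted least squares estimator of Kim, Shin, and Wang converges at the rate $n^{-1/2}+m^{-1/4}$ and is asymptotically normal if $n=o(m^{1/2})$. Their theorem needs overnight returns that have eight moments and contain no drift, jumps, or noise. In this paper, we determine the exact local asymptotic minimax bound of the model and construct an estimator that attains it. The optimal covariance matrix has rank two rather than seven. We also show that overnight returns can be discarded. Whatever drift, jumps, and noise they contain, all seven parameters can be estimated at the root-$n$ rate from trading hours alone. The optimal covariance matrix then has rank three, and it too is attained. The results hold throughout the strict stationarity region, which we characterize, with no moment condition on volatility. When the intraday drift and volatility are exogenous, the rate improves to $n^{-1/2}+m^{-1/2}$ and efficiency holds for $n=o(m)$.
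\end{abstract}

\section{Introduction}

A position held for a day is exposed to risk both while the market is open and while it is closed, so a daily volatility model has to cover both periods. The two periods are observed very differently. A trading session supplies thousands of prices, whereas a night supplies a single return.

GARCH models (Engle, 1982; Bollerslev, 1986) update volatility with squared returns, and realized GARCH models (Hansen et al., 2012) update it with high-frequency measures. Kim and Wang (2016) and Song et al.\ (2021) embedded such recursions in It\^o processes. Kim, Shin, and Wang (2021), hereafter KSW, joined the two kinds of updating in the overnight GARCH-It\^o (OGI) model. Their main result, Theorem 2, concerns a weighted least squares estimator (WLSE) of the seven GARCH parameters $\theta^g$. It gives the rate $n^{-1/2}+m^{-1/4}$ and, if $nm^{-1/2}\to0$, a normal limit with a nonsingular sandwich covariance. KSW suggested that $n=o(m)$ might suffice for suitable volatility estimators. Song (2026) recently reached that range for a network model without an overnight period, under high-level conditions on the measurement errors. These results show that a feasible estimator behaves like its version based on integrated volatility. To our knowledge, the best attainable accuracy in the OGI model has not been determined.

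The WLSE also depends heavily on the overnight return. The theorem of KSW assumes that this return has no drift, contains no jump, is observed without noise, and has a finite eighth moment. Yet earnings are commonly announced outside trading hours, and overnight returns have heavy tails. Boor et al.\ (2026) report power-law exponents near three for them; see also Chen et al.\ (2026). Once drift, jumps, or noise are present, the squared overnight return loses the conditional mean on which the WLSE is built.

In this paper, we strengthen the theorem of KSW in three ways. First, in their observation scheme we find the smallest possible limit covariance for $\theta^g$ and attain it. It has rank two, and no estimator can improve on it, even with a continuous noiseless record of every session. Second, we remove every assumption on overnight drift, overnight jumps, and opening and closing prices. An estimator that never uses an overnight return is still root-$n$ normal for all seven parameters, including those of the overnight equation. Its covariance is optimal in this larger model and exceeds the first bound by a matrix of rank one. Third, we replace the moment and norm conditions by the necessary and sufficient condition for strict stationarity. Along the way we obtain the range $n=o(m)$ when the intraday drift and volatility are exogenous.

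Two facts lie behind these results. The overnight return is an explicit normal scale mixture, which turns the model, in law, into a linear random recurrence. Moreover, the size of the overnight shock is recorded in the next morning's variance, so the intraday variance paths determine everything except the law of that shock.

Several of our tools come from earlier work. The mixture representation adapts the proof by Alili et al.\ (1997) of the identity of Bougerol (1983). Our statistics are realized Laplace transforms (Todorov and Tauchen, 2012), combined with pre-averaging (Jacod et al., 2009) as in Jacod and Todorov (2018). The closest estimator is that of Todorov et al.\ (2011), who matched such transforms to their stationary means. Regularized estimation with infinitely many moments is due to Carrasco and Florens (2000). Gallant and Long (1997) and Carrasco et al.\ (2007) obtained efficiency by letting the moments span the score. Li and Xiu (2016) used pathwise restrictions on spot variances for estimation. The additional difficulty here is that the limiting model has a score in only two or three of its eleven directions. In the other directions it is singular or has a moving support boundary.

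Section 2 presents the model and its linear representation. Section 3 gives the estimator, its limit theory, and the lower bound. Section 4 concludes. All proofs are in the Appendix.

\section{Overnight GARCH-It\^o models}

Day $d$ consists of the session $(d-1,d-1+\lambda]$ and the night $(d-1+\lambda,d]$. Let $B$ and $W$ be Brownian motions for a common filtration. Their correlation during the sessions is unrestricted. During the nights we take them to be uncorrelated, as the variance calculation of KSW does. We rescale each period to $u\in[0,1]$. The standard Brownian motion obtained from $W$ in session $d$ is denoted by $W_d$, and those obtained from $(B,W)$ in night $d$ by $(B_d',W_d')$. In this notation, Definition 1 of KSW reads as follows, except that we allow a general jump process.

\begin{definition}
The log-price $X$ is an OGI process if $dX_t=\mu_tdt+\sigma_tdB_t+dJ_t$, where $J$ is a pure jump process and $\sigma$ is continuous and has the following structure. Put $\gamma=\gamma_H\gamma_L$, $\kappa=\beta_H/\beta_L$, and
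\[
v_d(u)=\sigma^2_{d-1+\lambda u},\qquad
R_d(u)=\Big(\frac{\beta_L}{1-\lambda}\Big)^{1/2}\int_{d-1+\lambda}^{d-1+\lambda+(1-\lambda)u}\sigma_t\,dB_t,
\]
\[
I_d=\int_0^1v_d(u)du,\quad Z_d=R_d(1)^2,\quad P_d=\gamma P_{d-1}+I_d,\quad Q_d=\gamma Q_{d-1}+Z_d .
\]
In session $d$,
\begin{align}
v_d(u)={}&(1-u+\gamma_Hu^2)v_d(0)+\omega_{H1}u^2-\omega_{H2}u+\kappa u(1-u)Q_{d-1}\notag\\
&+\alpha_H\int_0^uv_d(s)ds+\nu_H(1-u)W_d(u)^2. \label{day}
\end{align}
In night $d$, the variance is $w_d(u)+R_d(u)^2$, where
\begin{equation}\label{night}
w_d(u)=(1-u+\gamma_Lu)v_d(1)+\omega_Lu+\alpha_Lu(1-u)P_d+\nu_L(1-u)W_d'(u)^2 .
\end{equation}
\end{definition}

We write the eleven model parameters as
\[
\theta=(\eta,\beta_L,\alpha_L,\nu_L),\qquad
\eta=(\omega_{H1},\omega_{H2},\omega_L,\gamma_H,\gamma_L,\alpha_H,\nu_H,\kappa).
\]
Setting $u=1$ gives the closing and opening variances,
\begin{align}
v_d(1)&=\omega_{H1}-\omega_{H2}+\gamma_Hv_d(0)+\alpha_HI_d, \label{close}\\
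v_{d+1}(0)&=\omega_L+\gamma_Lv_d(1)+Z_d. \label{open}
\end{align}
Suppose that $\gamma<1$, and let $v_*=\{\omega_L+\gamma_L(\omega_{H1}-\omega_{H2})\}/(1-\gamma)$. The difference between the two sides of
\begin{equation}\label{state}
v_d(0)=v_*+\gamma_L\alpha_HP_{d-1}+Q_{d-1}
\end{equation}
is multiplied by $\gamma$ each day. Hence \eqref{state} holds for every stationary solution, and we impose it throughout. The state of the model is then $x_d=(P_d,Q_d)^\top\in(0,\infty)^2$, and the state at the close is $y_d=(P_d,Q_{d-1})$. Define the polynomials
\begin{align*}
p_0&=(1-u+\gamma_Hu^2)v_*+\omega_{H1}u^2-\omega_{H2}u, & q_0&=(1-u+\gamma_Lu)p_0(1)+\omega_Lu,\\
p_1&=\gamma_L\alpha_H(1-u+\gamma_Hu^2), & q_1&=\alpha_H(1-u+\gamma_Lu)+\alpha_Lu(1-u),\\
p_2&=1-u+\gamma_Hu^2+\kappa u(1-u), & q_2&=\gamma_H(1-u+\gamma_Lu).
\end{align*}
We call $\theta$ \emph{admissible} if $\gamma<1$, all coordinates other than $\omega_{H1},\omega_{H2}$ are positive, and $p_0>0$ on $[0,1]$. All six polynomials are then positive on $[0,1]$, and so is the variance.

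Write $\langle f\rangle_H=\int_0^1e^{\alpha_H(1-u)}f(u)du$ and $\langle f\rangle_L=\int_0^1e^{\beta_L(1-u)}f(u)du$. Let $a_i=\langle p_i\rangle_H$ and $\chi_d=\nu_H\langle(1-u)W_d^2\rangle_H$. Solving the linear equation \eqref{day} gives
\begin{equation}\label{affine}
\begin{gathered}
I_d=a_0+\chi_d+a_1P_{d-1}+a_2Q_{d-1},\qquad v_d(1)=p_0(1)+\alpha_HP_d+\gamma_HQ_{d-1},\\
w_d=q_0+\nu_L(1-u)W_d'^2+q_1P_d+q_2Q_{d-1}.
\end{gathered}
\end{equation}
The overnight equation is nonlinear in the state, but the next theorem shows that it is linear in law. Let $N_d$ be standard normal variables and $\tilde B_d$ standard Brownian motions, independent of each other and of everything else. Put
\[
\Gamma_d(u)=\beta_L\exp\{2\beta_L^{1/2}\tilde B_d(1-u)-\beta_L(1-u)\},\qquad S_d=\int_0^1\Gamma_dw_d\,du .
\]

\begin{theorem}\label{thm1}
For admissible $\theta$, the following statements hold.
\begin{enumerate}
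\item[(a)] Given the information at the close of day $d$, $R_d(1)$ has the law of $N_dS_d^{1/2}$. Its conditional density is
\begin{equation}\label{density}
p_\theta(r\mid y)=E\big[(2\pi S_d)^{-1/2}e^{-r^2/(2S_d)}\,\big|\,y_d=y\big].
\end{equation}
Consequently, the law of $(v_d,Z_d)_{d\ge1}$ is unchanged if we set $Z_d=\xi_{d0}+\xi_{d1}P_d+\xi_{d2}Q_{d-1}$, where $\xi_{d0}=N_d^2\int_0^1\Gamma_d\{q_0+\nu_L(1-u)W_d'^2\}du$ and $\xi_{di}=N_d^2\int_0^1\Gamma_dq_i\,du$ for $i=1,2$. In this version, $x_d=\bA_dx_{d-1}+\bb_d$ with the i.i.d.\ coefficients
\[
\bA_d=\begin{pmatrix}\gamma+a_1&a_2\\(\gamma+a_1)\xi_{d1}&\gamma+a_2\xi_{d1}+\xi_{d2}\end{pmatrix},\qquad
\bb_d=\begin{pmatrix}a_0+\chi_d\\(a_0+\chi_d)\xi_{d1}+\xi_{d0}\end{pmatrix}.
\]
\item[(b)] The chain $x_d$ has a stationary law if and only if
\[
\varrho(\theta)=\lim_{k\to\infty}k^{-1}E\log|\bA_k\cdots\bA_1|<0,
\]
and this law is then unique. The set $\Theta_s$ of admissible $\theta$ with $\varrho(\theta)<0$ is open.
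\end{enumerate}
\end{theorem}

Here and below, $|\cdot|$ is the Euclidean or Frobenius norm. Since $E\Gamma_d(u)=\beta_Le^{\beta_L(1-u)}$, part (a) gives
\begin{equation}\label{mean}
E[Z_d\mid y_d]=\beta_L\langle q_0+\nu_Lu(1-u)\rangle_L+\beta_L\langle q_1\rangle_LP_d+\beta_L\langle q_2\rangle_LQ_{d-1}.
\end{equation}
Let $h_d^H$ and $h_d^L$ be the conditional means of $I_d$ and $Z_d/\beta_L$ at the open of day $d$. From \eqref{affine} and \eqref{mean} we recover the GARCH recursions of KSW,
\[
h_d^i=\omega_i^g+\gamma h_{d-1}^i+\alpha_i^gI_{d-1}+\beta_i^gZ_{d-1}/\beta_L,\qquad i=H,L,
\]
where
\begin{equation}\label{garch}
\begin{aligned}
\omega_H^g&=(1-\gamma)\langle p_0+\nu_Hu(1-u)\rangle_H,&
\omega_L^g&=\langle q_1\rangle_L\omega_H^g+(1-\gamma)\langle q_0+\nu_Lu(1-u)\rangle_L,\\
\alpha_H^g&=a_1,&\alpha_L^g&=\langle q_1\rangle_L(\gamma+\alpha_H^g),\\
\beta_H^g&=\beta_La_2,&\beta_L^g&=\langle q_1\rangle_L\beta_H^g+\beta_L\langle q_2\rangle_L .
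\end{aligned}
\end{equation}
Our target is the same as theirs, namely $\theta^g=\theta^g(\theta)=(\omega_H^g,\omega_L^g,\gamma,\alpha_H^g,\alpha_L^g,\beta_H^g,\beta_L^g)$.

\begin{remark}
The matrix $E\bA_d$ is similar to $\left(\begin{smallmatrix}\gamma+\alpha_H^g&\beta_H^g\\\alpha_L^g&\gamma+\beta_L^g\end{smallmatrix}\right)$. The latter is entrywise smaller than the matrix whose spectral norm is below one in Assumption 1(1) of KSW. By Jensen's inequality, that assumption implies $\varrho(\theta)<0$.
\end{remark}

\section{Estimation procedure}

\subsection{A model setup}

In session $d=1,\dots,n$ we observe $Y_{d,i}=X_{t_{d,i}}+\epsilon_{d,i}$ at deterministic times $t_{d,i}=d-1+\lambda u_{d,i}$, where $0<u_{d,0}<\dots<u_{d,m_d}<1$. We consider two cases for the nights.
\begin{description}
\item[Case A.] There is no overnight drift or jump, and the opening and closing prices are observed exactly. Thus $Z_d/\beta_L=(X_d-X_{d-1+\lambda})^2/(1-\lambda)$ is observed. This is the setting of KSW.
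\item[Case B.] The overnight drift, the overnight jumps, and the errors in the opening and closing prices are arbitrary.
\end{description}
The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$, or $d$.

\begin{assumption}\label{ass}
~
\begin{enumerate}
\item[(1)] $\Theta$ is a compact subset of $\Theta_s$, $\theta_0$ is an interior point of $\Theta$, and $x_0$ has the stationary law.
\item[(2)] All gaps in the sequence $0,u_{d,0},\dots,u_{d,m_d},1$ are at most $C/m$.
\item[(3)] The $\epsilon_{d,i}$ are independent of each other and of all other variables. They have mean zero, variance $s_d^2\le\bar s^2$ for a known constant $\bar s>0$, and fourth moments at most $C$.
\item[(4)] In each session, the integral of $\mu_t^2$, the number of jumps, and the sum of the absolute jump sizes have expectations at most $C$.
\end{enumerate}
\end{assumption}

We say that the model is \emph{exogenous} if the increments of $B$ in the sessions are jointly independent of the $\sigma$-field $\VV$ generated by $x_0$, $W$, the overnight increments of $B$, and the intraday drift. This holds, for example, if $\mu_t=0$ and $B$ and $W$ are independent. Put
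\[
\delta_m=m^{-1/2}\ \text{ if exogeneity is assumed},\qquad \delta_m=m^{-1/4}\ \text{ otherwise}.
\]

\begin{remark}
Assumption \ref{ass} involves no moment of the volatility. Conditions (3) and (4) take the place of the assumption of KSW that some realized volatility has mean squared error $O(m^{-1/2})$. Conditions (2)--(4) enter the proof of Theorem \ref{thm2} only through Lemma \ref{lem2}.
\end{remark}

\subsection{GARCH parameters estimation}

The \emph{features} of day $d$ are the variables
\[
L_d(\Delta)=\int_\Delta e^{-v_d(u)}du,\qquad \Delta\text{ a dyadic subinterval of }[0,1].
\]
In Case A we add the observed feature $e^{-Z_d/\beta_L}$. To estimate $L_d(\Delta)$, divide the session into $K=\lceil m^{1/2}\rceil$ blocks, and let $g(z)=\sqrt2\sin(\pi z)\mathbf 1_{\{0\le z\le1\}}$. For block $j$, put $g_{ji}=g(Ku_{d,i}-j+1)$ if $1\le i\le m_d$ and $g_{ji}=0$ otherwise. Define
\[
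\bar Y_{d,j}=\Big(\frac{2K}\lambda\Big)^{1/2}\sum_{i=1}^{m_d}g_{ji}(Y_{d,i}-Y_{d,i-1}),\qquad
k_{ji}=\Big(\frac{2K}\lambda\Big)^{1/2}(g_{ji}-g_{j,i+1}),
\]
\[
\hat s_d^2=\bar s^2\wedge\frac1{2m_d}\sum_{i=1}^{m_d}(Y_{d,i}-Y_{d,i-1})^2,\qquad
\hat L_d(\Delta)=\frac1K\sum_{j\ge1:\,j/K\in\Delta}\exp\Big(\frac{\hat s_d^2}2\sum_ik_{ji}^2\Big)\cos\bar Y_{d,j}.
\]

List all monomials in the features of days $1,2,\dots$ as $\psi^{(1)},\psi^{(2)},\dots$. Inserting copies of the constant $1$ if necessary, we may assume that $\psi^{(k)}$ has degree at most $k$ and involves only days $1,\dots,k$. For a functional $\psi$, let $\psi_d$ be its shift by $d-1$ days. Put $\Psi_d=(\psi_d^{(k)}/k!)_{k\ge1}\in\ell^2$ and, under the stationary law,
\[
M(\theta)=E_\theta\Psi_1,\qquad G(\theta)=\frac{\partial M(\theta)}{\partial\theta^\top},\qquad
\Sigma(\theta)=\sum_{d\in\mathbb Z}\mathrm{Cov}_\theta(\Psi_1,\Psi_d).
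\]
These are known functions of $\theta$, determined by the recurrence in Theorem \ref{thm1}. Let $\hat M$ have $k$th coordinate $(k!\,n)^{-1}\sum_{d=1}^{n-k+1}\hat\psi_d^{(k)}$, where the hat means that $L$ is replaced by $\hat L$.

We first choose $\tilde\theta$ to minimize $|\hat M-M(\theta)|$ over $\Theta$. We then take one weighted step,
\begin{equation}\label{est}
\hat\theta=\tilde\theta+\bC_\tau(\tilde\theta)\{\hat M-M(\tilde\theta)\},\qquad
\bC_\tau=\{G^\top(\Sigma+\tau\Id)^{-1}G\}^{-1}G^\top(\Sigma+\tau\Id)^{-1},
\end{equation}
with $\tau=1\wedge(1/\log n+n^{1/2}\delta_m)$. If this step is undefined or leaves $\Theta$, we keep $\tilde\theta$. The estimator of the GARCH parameters is $\hat\theta^g=\theta^g(\hat\theta)$. In Case B it uses only returns within sessions.

To describe its limit, let
\[
\zeta=(\alpha_L,\nu_L)\ \text{ in Case A},\qquad \zeta=(\beta_L,\alpha_L,\nu_L)\ \text{ in Case B}.
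\]
With derivatives taken at $\theta_0$ and the other coordinates of $\theta$ held fixed, define
\begin{equation}\label{omega}
\ell_d=\frac{\partial}{\partial\zeta}\log p_\theta(Z_d^{1/2}\mid y_d),\qquad
\II=E[\ell_1\ell_1^\top],\qquad
\Omega=\frac{\partial\theta^g}{\partial\zeta^\top}\,\II^{-1}\Big(\frac{\partial\theta^g}{\partial\zeta^\top}\Big)^{\!\top}.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{ass} holds and $n,m\to\infty$. The true parameter may be any sequence $\theta_n=\theta_0+O(n^{-1/2})$, and the drift, jumps, and noise may change with $n$. In both cases,
\begin{equation}\label{rate}
|\hat\theta^g-\theta^g(\theta_n)|=O_p(n^{-1/2}+\delta_m).
\end{equation}
If $n\delta_m^2\to0$, then
\begin{equation}\label{clt}
\sqrt n\{\hat\theta^g-\theta^g(\theta_n)\}\overset d\to N(0,\Omega).
\end{equation}
The matrix $\II$ is finite and positive definite. The matrix $\Omega$ has rank two in Case A and rank three in Case B.
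\end{theorem}

\begin{remark}
With arbitrary intraday drift and leverage, the rate and the sampling condition are those of KSW. Under exogeneity they improve to $n^{-1/2}+m^{-1/2}$ and $n=o(m)$.
\end{remark}

\begin{remark}
By \eqref{garch}, the parameters $\omega_H^g$, $\gamma$, and $\alpha_H^g$ depend only on $\eta$. Under the condition for \eqref{clt}, their errors are therefore $o_p(n^{-1/2})$ in both cases. In Case A the same holds for $\beta_H^g$, and so for the whole open-to-close equation. By the formula for a partitioned inverse, the matrix $\Omega$ of Case B minus that of Case A is positive semidefinite of rank one. To first order, clean overnight returns thus contribute one piece of information, the value of $\beta_L$.
\end{remark}

\subsection{The efficiency bound}

Fix one of the two cases and the constants in Assumption \ref{ass}. Let $\mathcal P_n(h)$ be the set of all laws in that case that satisfy the assumption and have $|\theta-\theta_0|\le hn^{-1/2}$. If $\delta_m=m^{-1/2}$ is used, we include only exogenous laws. Let $\Phi\ge0$ be a bounded continuous loss on $\mathbb R^7$ with convex symmetric sublevel sets.

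\begin{theorem}\label{thm3}
For every sequence $m=m(n)$ and every sequence of estimators $\check\theta_n^g$,
\[
\lim_{h\to\infty}\liminf_{n\to\infty}\sup_{\mathcal P_n(h)}E\,\Phi\big(\sqrt n\{\check\theta_n^g-\theta^g(\theta)\}\big)\ \ge\ E\,\Phi\big(N(0,\Omega)\big).
\]
This remains true for estimators that observe $X$ without noise at all trading times, including every open and close. If $n\delta_m^2\to0$, then for every $h$ the maximal risk of $\hat\theta^g$ over $\mathcal P_n(h)$ converges to the right-hand side.
\end{theorem}

Thus the covariance in Theorem \ref{thm2} cannot be improved in either case. The least favorable contamination in Case B is small: it changes each overnight return by a fraction of order $n^{-1/2}$.

\subsection{Hypothesis tests}

Let $\hat\Omega$ be the value of $(\partial\theta^g/\partial\theta^\top)\bC_\tau\Sigma\bC_\tau^\top(\partial\theta^g/\partial\theta^\top)^\top$ at $\tilde\theta$.

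\begin{corollary}\label{cor}
Under the conditions for \eqref{clt}, $\hat\Omega\overset p\to\Omega$. If $b^\top\Omega b>0$, then
\[
\sqrt n\,b^\top\{\hat\theta^g-\theta^g(\theta_n)\}\big/(b^\top\hat\Omega b)^{1/2}\overset d\to N(0,1).
\]
\end{corollary}

The corollary covers $\omega_L^g$, $\alpha_L^g$, and $\beta_L^g$, because each has a positive derivative in $\alpha_L$. For the same reason it covers the whole-day parameters $\omega^g$, $\alpha^g$, and $\beta^g$, which average the $H$ and $L$ coefficients with weights $\lambda$ and $1-\lambda$.

\section{Conclusion}

We have found and attained the exact root-$n$ efficiency bound for the GARCH parameters of the OGI model, both when overnight returns are clean and when they are arbitrarily contaminated. Strict stationarity replaces all moment conditions on the volatility.

The gains rely on the full parametric specification, whereas the WLSE uses only its conditional means. The estimator also requires stationary moments that would have to be simulated in practice, and we have not studied its finite-sample behavior. We do not claim that the term $\delta_m$ in \eqref{rate} is optimal, and we do not determine the exact rates in the null space of $\Omega$. Correlation between $B$ and $W$ at night is not covered, since Theorem \ref{thm1}(a) uses its absence.

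\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alili, L., Dufresne, D., and Yor, M. (1997). Sur l'identit\'e de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In \emph{Exponential Functionals and Principal Values Related to Brownian Motion}. Revista Matem\'atica Iberoamericana, Madrid.
\item Berkes, I., Horv\'ath, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\item Boor, E., da Silva, R., Schmitt de Siqueira, J. C., and Iglesias, J. R. (2026). Does the power-law advantage in the tails outweigh the global $q$-Gaussian description? arXiv:2608.30219.
\item Bougerol, P. (1983). Exemples de th\'eor\`emes locaux sur les groupes r\'esolubles. \emph{Ann. Inst. H. Poincar\'e B} 19, 369--391.
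\item Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20, 1714--1730.
\item Carrasco, M., Chernov, M., Florens, J.-P., and Ghysels, E. (2007). Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{J. Econometrics} 140, 529--573.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\item Chen, X., Hansen, P. R., and Tong, C. (2026). Split-session cluster GARCH for overnight and intraday returns: the role of tail heterogeneity. arXiv:2607.03669.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\item Gallant, A. R. and Long, J. R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} 84, 125--141.
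\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.
\item Hansen, P. R., Huang, Z., and Shek, H. H. (2012). Realized GARCH: a joint model for returns and realized measures of volatility. \emph{J. Appl. Econometrics} 27, 877--906.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2249--2276.
\item Jacod, J. and Todorov, V. (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. \emph{Ann. Appl. Probab.} 28, 511--576.
\item Kim, D., Shin, M., and Wang, Y. (2021). Overnight GARCH-It\^o volatility models. arXiv:2102.13467.
\item Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{J. Econometrics} 194, 220--230.
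\item Li, J. and Xiu, D. (2016). Generalized method of integrated moments for high-frequency data. \emph{Econometrica} 84, 1613--1633.
\item Song, X. (2026). Network realized GARCH--It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.
\item Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-It\^o models. \emph{J. Econometrics} 222, 393--410.
\item Todorov, V. and Tauchen, G. (2012). The realized Laplace transform of volatility. \emph{Econometrica} 80, 1105--1127.
\item Todorov, V., Tauchen, G., and Grynkiv, I. (2011). Realized Laplace transforms for estimation of jump diffusive volatility models. \emph{J. Econometrics} 164, 367--381.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
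\end{list}}

\appendix
\section{Proofs}

We write $\|\cdot\|_p$ for the $L^p$ norm. The letter $\rho$ denotes a constant in $(0,1)$ that may change from line to line.

\subsection{Proof of Theorem \ref{thm1}}

Consider (a). Condition on the information at the close and on $W_d'$. Then $w_d$ is a fixed positive continuous function, $B_d'$ is still a Brownian motion, and
\[
dR_d=\{\beta_L(w_d+R_d^2)\}^{1/2}dB_d',\qquad R_d(0)=0.
\]
The coefficient is Lipschitz in $R_d$, so the solution is unique in law. For independent Brownian motions $B^1,B^2$, put
\[
\mathcal E(u)=e^{\beta_L^{1/2}B^1(u)-\beta_Lu/2},\qquad
\tilde R(u)=\mathcal E(u)\int_0^u\mathcal E^{-1}(\beta_Lw_d)^{1/2}dB^2 .
\]
Then $d\tilde R=\beta_L^{1/2}\tilde R\,dB^1+(\beta_Lw_d)^{1/2}dB^2$. By L\'evy's characterization, $\tilde R$ is a weak solution of the same equation. Given $B^1$, the variable $\tilde R(1)$ is centered normal with variance $\beta_L\int_0^1\{\mathcal E(1)/\mathcal E(u)\}^2w_d(u)du$. This is $S_d$ with $\tilde B_d(s)=B^1(1)-B^1(1-s)$. The recurrence follows from \eqref{affine}.

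Consider (b). Extend the i.i.d.\ coefficients to $d\in\mathbb Z$, and put $\Pi_j=\bA_0\cdots\bA_{1-j}$ and $U_j=\Pi_j\bb_{-j}$, with $\Pi_0=\Id$. Suppose that $\varrho(\theta)<0$. Choose $k$ with $E\log|\Pi_k|<0$, and then $s\in(0,1/4)$ with $E|\Pi_k|^s<1$. By dominated convergence, the last inequality persists when every entry of every $\bA_d$ is replaced by its supremum over a small closed ball $\UU$ around $\theta$. Hence $\UU\subset\Theta_s$, and
\begin{equation}\label{frac}
E\sup_\UU|U_j|^s\le C\rho^j .
\end{equation}
So $x_0=\sum_{j\ge0}U_j$ converges and defines a stationary solution. Its law is the only stationary law because $\Pi_j\to0$ a.s.

Conversely, if a stationary solution exists, positivity gives $\sum_jU_j\le x_0$, so $U_j\to0$ a.s. For each unit coordinate vector $e$, we have $\bA_de\le\gamma e+C\bb_d$ entrywise, because $\xi_{d2}\le C\xi_{d0}$. Thus $\Pi_{j+1}e\le\gamma\Pi_je+CU_j$, and $\Pi_j\to0$ a.s. For i.i.d.\ matrices with $E\log^+|\bA_0|<\infty$, this implies that the top Lyapunov exponent is negative (Bougerol and Picard, 1992, Lemma 3.4). \qed

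\subsection{Proof of Theorem \ref{thm2}}

Except in Lemma \ref{lem2}, we use the linear version of Theorem \ref{thm1}(a). All parameter values then share one i.i.d.\ sequence $(W_d,W_d',\tilde B_d,N_d)$, whose filtration we denote by $\FF_d$. Fix a ball $\UU$ around $\theta_0$ on which \eqref{frac} holds.

A functional $\psi$ of days $1,\dots,k$ is a random function $\psi(\theta,x)$ of the parameter and the initial state $x=(P_0,Q_0)$. Let $\nabla$ be the gradient in $(\theta,\log P_0,\log Q_0)$. For continuously differentiable $\psi$, define
\[
\|\psi\|_{\theta}=\sup_x\big\{\|\psi(\theta,x)\|_2+\|\nabla\psi(\theta,x)\|_2\big\}.
\]
When no initial state is shown, $\psi$ is evaluated at the stationary state $x_0(\theta)$. Put
\[
G(\psi)=E\Big[\frac{d}{d\theta^\top}\psi(\theta,x_0(\theta))\Big],\qquad
D_d(\psi)=\sum_{j\in\mathbb Z}\big\{E[\psi_j\mid\FF_d]-E[\psi_j\mid\FF_{d-1}]\big\}.
\]
The $D_d(\psi)$ are stationary ergodic martingale differences. We write $D_d^\theta\in\ell^2$ for the vector obtained from the coordinates of $\Psi$ at $\theta$.

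\begin{lemma}\label{lem1}
(a) For $\theta\in\UU$ and a functional $\psi$ of days $1,\dots,k$,
\[
|G(\psi)|+\|D_1(\psi)\|_2+\sup_n\Big\|\sum_{d=1}^n\{\psi_d-E\psi-D_d(\psi)\}\Big\|_2\le Ck\|\psi\|_\theta .
\]
(b) The map $M:\Theta_s\to\ell^2$ is twice continuously differentiable. For $\theta,\theta'\in\UU$, we have $\Sigma(\theta)=E[D_1^\theta D_1^{\theta\top}]$ and
\[
\|D_1^\theta\|_2+\sup_n\Big\|\sum_{d=1}^n\{\Psi_d-M(\theta)-D_d^\theta\}\Big\|_2\le C,\qquad
\|D_1^\theta-D_1^{\theta'}\|_2\le C|\theta-\theta'|^{1/2}.
\]
\end{lemma}

\begin{proof}
Call a positive random function $F(\theta)$ \emph{tame} if it is a.s.\ twice continuously differentiable on $\UU$ and the ratio $\sup_\UU(|\partial F|+|\partial^2F|)/F$ has all moments. Finite sums and products of tame functions are tame. The $\xi_{di}$ and the entries of $\bA_d$ and $\bb_d$ are tame, with ratio at most $C(1+\sup|\tilde B_d|^2)$. The entries of $U_j$ are therefore tame, with a ratio whose $L^p$ norm is at most $C_p(j+1)^2$.

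We now use the fractional-moment device of Berkes et al.\ (2003). Let $\underline b$ be the infimum over $\UU$ of the smaller entry of $\bb_0$. Then $\underline b\ge c(1\wedge N_0^2e^{-C\sup|\tilde B_0|})$, so $E\underline b^{-s}<\infty$. For $p\ge1$ we have $(1\wedge z)^p\le z^{s/2}$. Thus \eqref{frac} and the Cauchy--Schwarz inequality give
\begin{equation}\label{share}
\big\|1\wedge(\sup\nolimits_\UU|U_j|/\underline b)\big\|_p\le C_p\rho^{j/p}.
\end{equation}
The variable in \eqref{share} bounds each entry of $U_j$ divided by the corresponding entry of $x_0$. By \eqref{frac}, the series $\sum U_j$ and its first two derivatives converge uniformly on $\UU$ a.s. H\"older's inequality now shows that $P_0$ and $Q_0$ are tame. Hence so are $Z_d$ and, uniformly in $u$, $v_d(u)$.

The bound on $G(\psi)$ follows from the chain rule and the integrability of $\partial\log P_0$ and $\partial\log Q_0$. Next, the function $x\mapsto E\psi(\theta,x)$ is bounded by $\|\psi\|_\theta$ and is Lipschitz in $\log x$ with the same constant. Replace $x_0$ by $\sum_{i<j}U_i$, which is independent of $\FF_{-j}$. By \eqref{share},
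\begin{equation}\label{mix}
\|E[\psi\mid\FF_{-j}]-E\psi\|_2\le C\rho^j\|\psi\|_\theta,\qquad j\ge0.
\end{equation}
Put $\psi_d'=\psi_{d-k+1}-E\psi$, which is $\FF_d$-measurable, and $V_d=\sum_{j\ge1}E[\psi'_{d+j}\mid\FF_d]$. Then $\|V_d\|_2\le Ck\|\psi\|_\theta$, and we have the decomposition $\psi_d'=D_d(\psi)+V_{d-1}-V_d$ of Gordin (1969). This proves (a).

For (b), note that $ze^{-z}$ and $z^2e^{-z}$ are bounded on $z\ge0$. By tameness, the suprema over $\UU$ of the first two derivatives of the features are bounded in every $L^p$. Also, $v_d(u)$ and $Z_d$ are affine in $x$ with positive tame coefficients. Hence $\|\psi^{(k)}\|_\theta\le C^k$, and the first two derivatives of $\psi^{(k)}$ have envelopes of $L^2$ norm at most $C^k$. Since $\sum_kkC^k/k!<\infty$, dominated convergence and (a) give all assertions but the last. The same argument applies around every point of $\Theta_s$.

For the last assertion, the $j$th term in the series for $D_1(\psi^{(k)})$ is Lipschitz in $\theta$ in $L^2$, with constant $C^k$. By \eqref{mix}, its norm is at most $C^k\rho^{|j|}$. It remains to use $\sum_j(t\wedge\rho^{|j|})\le Ct^{1/2}$.
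\end{proof}

\begin{lemma}\label{lem2}
Under Assumption \ref{ass}, uniformly over true parameters in $\UU$,
\[
E\Big|\hat M-\frac1n\sum_{d=1}^n\Psi_d\Big|\le C(\delta_m+n^{-1}).
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Fix a day, drop its index, and put $T=1+P_{d-1}+Q_{d-1}$. By \eqref{day},
\[
cT\le v(u)\le C(T+\sup W^2).
\]
Moreover, $v$ is an It\^o process with drift bounded by $C(T+\sup W^2)$ and diffusion coefficient bounded by $C|W|$. The weights satisfy $\max_i|k_{ji}|\le CK^{-1/2}$ and $\sum_i|k_{ji}|\le CK^{1/2}$. Hence
\begin{equation}\label{weights}
\sum_ik_{ji}^2\le C,\qquad\sum_i|k_{ji}|^3\le CK^{-1/2},\qquad\sum_ik_{ji}^4\le CK^{-1},
\end{equation}
and the summands of $\hat L(\Delta)$ are bounded.

\emph{Step 1: noise variance and jumps.} Let $v^\circ$ solve \eqref{day} with $W=0$. It is known at the open and is of exact order $T$. Let $V^\circ$ be $(2m_d)^{-1}$ times the sum of squared noisy returns of the driftless continuous price with variance $v^\circ$. The vector of these returns differs from the vector of observed returns by a vector whose norm has bounded expectation. This follows from Assumption \ref{ass}(4) and $E(\sqrt v-\sqrt{v^\circ})^2\le E(v-v^\circ)\le C$. Since $\bar s^2\wedge z$ is Lipschitz in $\sqrt z$, we get $E|\hat s^2-\bar s^2\wedge V^\circ|\le Cm^{-1/2}$.

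Given the information at the open, $V^\circ$ is a sum of $1$-dependent terms. Its mean $\bar V$ satisfies $\bar V-s^2\asymp T/m_d$, and its variance is at most $Cm_d^{-2}(T^2/m+m_d)\le C(1+\bar V)^2/m$. For $z\ge0$,
\[
|\bar s^2\wedge z-\bar s^2\wedge\bar V|\le C|z-\bar V|/(1+\bar V).
\]
So $\tilde s^2=\bar s^2\wedge\bar V$, which is a function of $x_{d-1}$, satisfies
\[
E|\hat s^2-\tilde s^2|\le C/K,\qquad|\tilde s^2-s^2|\le CT/m .
\]
Each jump affects at most one block. At a cost of $O(1/K)$ in $L^1$, we may therefore delete the jumps and replace $\hat s^2$ by $\tilde s^2$. Call the resulting summands $z_j$.

\emph{Step 2: discretization.} Let $\bar v_j=K\sum_ig_{ji}^2\int_{u_{i-1}}^{u_i}v\,du$, so that $\bar v_j\ge cT$. We claim that
\begin{equation}\label{disc}
E\Big|\frac1K\sum_{j/K\in\Delta}e^{-\bar v_j}-L(\Delta)\Big|\le C/K .
\end{equation}
Write $\int_j$ for the integral over block $j$, $g_j(u)=g(Ku-j+1)$, and $v_j^-=v((j-1)/K)$. We have $\bar v_j=K\int_jg_j^2v+O(\sup v/K)$ and $K\int_jg_j^2=1$. Taylor's formula gives
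\[
e^{-\bar v_j}-K\int_je^{-v}=-e^{-v_j^-}K\int_j(g_j^2-1)(v-v_j^-)
+O\Big(e^{-cT}\Big\{\sup_{\text{block }j}|v-v_j^-|^2+\frac{1+\sup v^2}K\Big\}\Big).
\]
The factor $e^{-cT}$ absorbs all powers of $T$. Hence the remainder and the contribution of the drift of $v$ are $O(1/K)$ in $L^1$. The contributions of the martingale part of $v$ are orthogonal across blocks and have second moments $O(1/K)$. Their sum divided by $K$ is thus $O(1/K)$ in $L^2$. The blocks at the ends of $\Delta$ cost $O(1/K)$, and \eqref{disc} follows.

\emph{Step 3: the exogenous case.} Given $\VV$, $\bar Y_j$ is the sum of a $N(0,2\bar v_j)$ variable, the independent noise $\sum_ik_{ji}\epsilon_i$, and a drift term $\bar\mu_j$. The Cauchy--Schwarz inequality gives $\sum_j\bar\mu_j^2\le C\int\mu_t^2dt$. With $\mathrm i=\sqrt{-1}$,
\[
\log Ee^{\mathrm ik\epsilon}=-k^2s^2/2-\mathrm ik^3E\epsilon^3/6+O(k^4).
\]
By \eqref{weights}, the phase of $E[e^{\mathrm i\bar Y_j}\mid\VV]$ is $\bar\mu_j+O(K^{-1/2})$, and it enters the real part only to second order. Therefore
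\begin{equation}\label{cos}
E[z_j\mid\VV]=e^{-\bar v_j}\{1+O(K^{-1}+\bar\mu_j^2+T/m)\}.
\end{equation}
Given $\VV$, the $z_j$ are bounded, $1$-dependent within a day, and independent across days. Together with \eqref{disc}, this yields
\[
\hat L_d(\Delta)=L_d(\Delta)+e_d(\Delta)+r_d(\Delta),\qquad Ee_d(\Delta)^2+E|r_d(\Delta)|\le C/K .
\]
Both errors are bounded, and the $e_d(\Delta)$ are conditionally centered and independent across days.

Expand $\hat\psi_d^{(k)}-\psi_d^{(k)}$ in these errors. There are at most $k$ terms linear in $e$. Their coefficients are $\VV$-measurable and bounded by one, so each of their averages over $d$ is $O((nK)^{-1/2})=O(n^{-1}+K^{-1})$ in $L^2$. The other terms are $O(C^k/K)$ in $L^1$, and the omitted days cost at most $k/n$. Summing with the weights $1/k!$ proves the lemma in this case.

\emph{Step 4: the general case.} For block $j$, delete the drift, and replace $v$ by the solution of \eqref{day} with $W$ stopped at the start of the first return of the block. Over the returns of that block, this changes $\sqrt v$ by $O(K^{-1/2})$ in $L^2$. The total effect on the average of the $z_j$, and on the average of the $e^{-\bar v_j}$, is $O(K^{-1/2})$ in $L^1$.

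After this change, \eqref{cos} holds with $\bar\mu_j=0$ when we condition on the Brownian past at the start of the block and on strictly earlier noise. The centered summands with even $j$ are orthogonal, and so are those with odd $j$. With \eqref{disc}, we obtain $E|\hat L_d(\Delta)-L_d(\Delta)|\le CK^{-1/2}$. The lemma follows because $\psi^{(k)}$ is $C^k$-Lipschitz on the range of the estimated features.
\end{proof}

We next enlarge the class of available moments. Let
\[
[v_d]=4\nu_H^2\int_0^1(1-u)^2W_d(u)^2du
\]
be the quadratic variation of $v_d$. Let the vector $f$ consist of
\[
v_d(0),\quad v_d(1),\quad[v_d],\quad\int_0^1(1-u)^iv_d(u)du\quad(i=0,1,2),\qquad d=1,2,
\]
together with $Z_1/\beta_L$ in Case A. Let $\TT$ be the class of functionals $\phi(f)$ such that $\phi$ is smooth, is bounded along with its first two derivatives, and vanishes when the coordinate $v_1(0)$ is large.

The coordinates of $f$ are tame. On the event that $v_1(0)$ is below a given level, they are bounded uniformly in $\theta\in\UU$ by a variable with all moments. By dominated convergence, $G(\psi)=\partial E_\theta\psi/\partial\theta^\top$ for $\psi\in\TT$, as for polynomials in the features.

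\begin{lemma}\label{lem3}
Every $\psi\in\TT$ is a limit in $\|\cdot\|_{\theta_0}$ of polynomials in the features of days 1 and 2.
\end{lemma}

\begin{proof}
The features lie in $[0,1]$ and have finite norm, and polynomials are dense in $C^1([0,1]^k)$. So every $C^1$ function of finitely many features is such a limit. This covers every smooth compactly supported function of finitely many of the variables
\[
v_d^\Delta=-\log\{L_d(\Delta)/\mathrm{length}(\Delta)\}
\]
and, in Case A, of $Z_1/\beta_L$.

We approximate $\psi\in\TT$ by such functions in three stages. First, replace the integrals and quadratic variations in $f$ by Riemann sums and sums of squared increments on a fine regular grid. Second, multiply by a smooth cutoff of large radius in the grid values (and in $Z_1/\beta_L$ in Case A). Third, replace each grid value $v_d(u)$ by $v_d^\Delta$ for a short dyadic interval $\Delta$ containing $u$.

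Both $v_1(0)$ and $v_1^\Delta$ exceed $c|x|$, so all these functionals vanish for $x$ outside a fixed bounded set. On that set, $v_d$ and each coordinate of $\nabla v_d$ equal a constant multiple of $(1-u)W_d(u)^2$ plus a process whose $C^1[0,1]$ norm is bounded in every $L^p$, uniformly in $x$. Hence the sums in the first stage converge, together with their gradients, in every $L^p$ and uniformly in $x$. The same holds in the third stage, since $\nabla v_d^\Delta$ is a weighted average of $\nabla v_d$ over $\Delta$. The error of the second stage vanishes by the uniform moment bounds. The chain rule and H\"older's inequality give convergence in $\|\cdot\|_{\theta_0}$ at each stage.
\end{proof}

Let $\NN\subset\mathbb R^{11}$ be the coordinate subspace of $\zeta$. Let $\ell_d^*\in\NN$ be the vector whose $\zeta$ coordinates are $\II^{-1}\ell_d$. The next proposition is the core of the proof.

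\begin{proposition}\label{prop}
The map $M$ is injective on $\Theta_s$, $G(\theta_0)$ has rank 11, and $\II$ is finite and positive definite. Moreover,
\[
\|\bC_\tau(\theta_0)D_1^{\theta_0}-\ell_1^*\|_2\to0\qquad\text{as }\tau\downarrow0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: exact regressions and identification.} Put
\[
H_d=12\int_0^1(1-u)\Big\{v_d(u)-\alpha_H\int_0^uv_d-(1-u+\gamma_Hu^2)v_d(0)-(\omega_{H1}-\omega_{H2})u\Big\}du .
\]
For $d=1,2$, this is an affine function of $f$ that involves only the coefficients of \eqref{close}. By \eqref{day}, the expression in braces equals $u(1-u)(\kappa Q_{d-1}-\omega_{H1})+\nu_H(1-u)W_d^2$. Hence
\begin{equation}\label{Qid}
\kappa Q_{d-1}=H_d-3[v_d]/\nu_H+\omega_{H1}.
\end{equation}
Combining this with $Q_1=\gamma Q_0+Z_1$ and \eqref{open}, we obtain
\begin{equation}\label{reg}
H_2=\gamma H_1+\frac3{\nu_H}\big([v_2]-\gamma[v_1]\big)+\kappa v_2(0)-\kappa\gamma_Lv_1(1)-\{(1-\gamma)\omega_{H1}+\kappa\omega_L\}.
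\end{equation}

Equations \eqref{close} and \eqref{reg} are linear regressions without error, and each has linearly independent regressors. For $(1,v_1(0),I_1)$, this holds because $I_1$ is nondegenerate given $\FF_0$ and $v_1(0)$ is not constant.

For $(1,H_1,[v_1],v_1(1),v_2(0),[v_2])$, consider a linear combination that vanishes a.s. The coefficient of $[v_2]$ is zero, since $[v_2]$ is nondegenerate and independent of the others. That of $v_2(0)$ is zero, since $Z_1$ has a density given $\FF_0$ and $W_1$. By \eqref{Qid}, we may replace $H_1$ by $Q_0$. Given $\FF_0$, the variables $[v_1]$ and $v_1(1)$ are, up to additive constants, integrals of $W_1^2$ against nonproportional weights. Their coefficients are therefore zero. Finally, $Q_0$ is not constant. The same reasoning shows that each of the triples $(1,P_1,Q_0)$ and $(1,v_1(1),Z_1)$ is linearly independent.

The vector $M(\theta)$ determines the joint law of the bounded features. It hence determines the law of the continuous paths $(v_1,v_2)$ and of their quadratic variations. The two regressions then determine
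\begin{equation}\label{seven}
\omega_{H1}-\omega_{H2},\quad\gamma_H,\quad\alpha_H,\quad\nu_H,\quad\kappa,\quad\gamma_L,\quad(1-\gamma)\omega_{H1}+\kappa\omega_L .
\end{equation}
By \eqref{open} and \eqref{density}, $\omega_L$ is the essential infimum of $v_2(0)-\gamma_Lv_1(1)$. Thus $\eta$ is determined. Given $\eta$, equations \eqref{Qid}, \eqref{affine}, and \eqref{open} express $(y_1,Z_1)$ as an affine function of $f$. So the three coefficients in \eqref{mean} are determined.

These coefficients form a triangular system. The coefficient of $Q_0$ has a positive derivative in $\beta_L$ and is free of $(\alpha_L,\nu_L)$. The coefficient of $P_1$ has a positive derivative in $\alpha_L$ and is free of $\nu_L$. The intercept has a positive derivative in $\nu_L$. Hence $M$ is injective.

\emph{Step 2: the directions with a score.} From now on we work at $\theta_0$. The density \eqref{density} is positive, continuous in $r$, and smooth in $(\theta,y)$. Differentiation under the expectation gives
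\begin{equation}\label{score}
\ell_1=\tfrac12E\big[(N_1^2-1)\,\partial_\zeta\log S_1\,\big|\,y_1,Z_1\big].
\end{equation}
Since $|\partial_\zeta\log S_1|\le C(1+\sup|\tilde B_1|)$, all conditional moments of $\ell_1$ given $y_1$ are bounded. Also $E[\ell_1\mid\FF_0,W_1]=0$. If $b^\top\ell_1=0$ a.s., then the derivative of \eqref{mean} in the direction $b$, which is $E[Z_1b^\top\ell_1\mid y_1]$, vanishes. The triangular structure gives $b=0$. So $\II$ is finite and positive definite.

For every polynomial $\psi$ in the features, we claim that
\begin{equation}\label{LR}
\partial E_\theta\psi/\partial\zeta=E[D_1(\psi)\ell_1].
\end{equation}
Give each night its own copy of $\zeta$. The pathwise derivative of $\psi$ is the sum of its derivatives in these copies. The sum converges absolutely in $L^1$, because the bounds in Lemma \ref{lem1} were obtained term by term. The features are functions of $(W_d,Z_d)_{d\in\mathbb Z}$ that do not involve $\zeta$. Changing the copy of night $d$ changes only the conditional density of $Z_d$. Hence the derivative equals
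\[
\sum_dE[\psi\ell_d]=\sum_jE[\psi_j\ell_1]=E[D_1(\psi)\ell_1].
\]

Let $(y^0(f),Z^0(f))$ be the affine function that equals $(y_1,Z_1)$ when $\eta=\eta_0$. For smooth $\phi$ with compact support in $(0,\infty)^2\times\mathbb R$, define
\begin{equation}\label{test}
\psi_\phi=\phi\big(y^0(f),Z^0(f)\big)-\int\phi\big(y^0(f),r^2\big)\,p_{\theta_0}\big(r\mid y^0(f)\big)dr .
\end{equation}
We multiply this by a smooth cutoff in $v_1(0)$, so that it belongs to $\TT$. Since $v_1(0)\le C(1+|y_1|)$, a sufficiently distant cutoff affects none of the calculations below. At $\theta_0$,
\[
D_1(\psi_\phi)=\psi_\phi=\phi(y_1,Z_1)-E[\phi(y_1,Z_1)\mid y_1].
\]
Let $\phi(y_1,Z_1)$ approach a coordinate of $\ell_1$ in $L^2$. By Lemmas \ref{lem1}(a) and \ref{lem3},
\begin{equation}\label{span}
\text{each coordinate of $\ell_1$ is an $L^2$ limit of variables $D_1(\psi)$ with $\psi$ polynomial.}
\end{equation}

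\emph{Step 3: the other directions have infinite information.} We show that
\begin{equation}\label{dual}
|G(\psi)b|\le C\|D_1(\psi)\|_2\ \text{ for all polynomials }\psi\quad\Longrightarrow\quad b\in\NN .
\end{equation}
By Lemmas \ref{lem1}(a) and \ref{lem3}, the inequality extends to $\psi\in\TT$. We denote the derivative in the direction $b$ by a dot.

Suppose that $F(f,\theta)=0$ a.s.\ under every $\theta$, where $F$ is affine in $f$ and smooth in $\theta$. For smooth compactly supported $\phi$, take $\psi=\phi(f)F(f,\theta_0)$. This functional vanishes under $\theta_0$, so $D_1(\psi)=0$ and $G(\psi)b=0$. On the other hand,
\[
E_\theta\psi=E_\theta\big[\phi(f)\{F(f,\theta_0)-F(f,\theta)\}\big],
\]
so $G(\psi)b=-E[\phi(f)\dot F(f,\theta_0)]$, where $\dot F$ is taken with $f$ fixed. As $\phi$ is arbitrary, $\dot F(f,\theta_0)=0$ a.s.

Apply this first to \eqref{close} and then to \eqref{reg}. By the linear independence in Step 1, all seven quantities in \eqref{seven} have derivative zero. In Case A we can also apply it to \eqref{open}, with regressors $1$, $v_1(1)$, and $Z_1/\beta_L$. This gives $\dot\omega_L=\dot\beta_L=0$, and hence $b\in\NN$.

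In Case B it remains to show that $\dot\omega_L=0$, and we use the boundary of the support of $Z_1$. Along $\theta_t=\theta_0+tb$, the only coordinates of $\eta$ that can move are $\omega_L$, $\omega_{H1}$, and $\omega_{H2}$. Thus, under $\theta_t$,
\[
Z^0(f)=Z_1+t\dot\omega_L,\qquad y^0(f)=y_1+te
\]
for a constant vector $e$. Choose a smooth $\phi_1\ge0$ with compact support in $(0,\infty)^2$ and $E\phi_1(y_1)>0$. Choose a smooth compactly supported $\phi_2$ on $\mathbb R$ that is nonincreasing on $[0,\infty)$ and has $\phi_2(0)=1$. In \eqref{test}, take
\[
\phi(y,z)=\phi_1(y)\varphi_\varepsilon(z),\qquad\varphi_\varepsilon(z)=\varepsilon^{1/2}\phi_2(z/\varepsilon).
\]
Then $\|D_1(\psi_\phi)\|_2=O(\varepsilon^{1/2})$. Under $\theta_t$, the conditional mean of $\psi_\phi$ given $y_1=y$ is
\[
\phi_1(y+te)\Big\{\int\varphi_\varepsilon(r^2+t\dot\omega_L)p_{\theta_t}(r\mid y)dr-\int\varphi_\varepsilon(r^2)p_{\theta_0}(r\mid y+te)dr\Big\}.
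\]
This vanishes identically at $t=0$, so the change in the law of $y_1$ does not contribute to $G(\psi_\phi)b$. The terms with derivatives of $p$ are $O(\varepsilon^{1/2})$, since $\int(|\partial_\theta p|+|\partial_yp|)dr$ is bounded on the support of $\phi_1$. Substituting $r=\varepsilon^{1/2}z$ in the remaining term, we find
\[
G(\psi_\phi)b\longrightarrow\dot\omega_L\,E[\phi_1(y_1)p_{\theta_0}(0\mid y_1)]\int\phi_2'(z^2)dz\qquad\text{as }\varepsilon\downarrow0 .
\]
The expectation is positive and the integral is negative. The assumed inequality forces the limit to be zero, so $\dot\omega_L=0$. This proves \eqref{dual}.

\emph{Step 4: conclusion.} Write $G=G(\theta_0)$ and $D=D_1^{\theta_0}$. If $Gb=0$, then $b\in\NN$ by \eqref{dual}. Writing $b_\zeta$ for its $\zeta$ coordinates, \eqref{LR} and \eqref{span} give $\II b_\zeta=0$. Hence $G$ has rank 11.

Let $\mathcal H$ be the closure in $L^2\times\mathbb R^{11}$ of the linear space of pairs $(D_1(\psi),G(\psi)^\top)$ with $\psi$ polynomial. Suppose that $(V,-b)$ is orthogonal to $\mathcal H$, that is, $E[VD_1(\psi)]=G(\psi)b$ for all such $\psi$. Then $b\in\NN$ by \eqref{dual}. By \eqref{LR}, $V-b_\zeta^\top\ell_1$ is orthogonal to every $D_1(\psi)$, and by \eqref{span} it is orthogonal to $\ell_1$. Thus $E[V\ell_1^*]=b$.

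It follows that the $i$th coordinate of $\ell_1^*$, paired with the $i$th unit vector, is orthogonal to $\mathcal H^\perp$. This pair therefore lies in $\mathcal H$. So there are matrices $\bC^{(j)}$ with finitely many nonzero columns such that $\bC^{(j)}D\to\ell_1^*$ in $L^2$ and $\bC^{(j)}G\to\Id$. Multiplying by $(\bC^{(j)}G)^{-1}$, we may assume that $\bC^{(j)}G=\Id$.

For any $\bC$ with $|\bC|<\infty$ and $\bC G=\Id$, identity \eqref{LR} gives $E[(\bC D-\ell_1^*)\ell_1^\top]=0$. Hence
\[
\mathrm{tr}(\bC\Sigma\bC^\top)=\|\ell_1^*\|_2^2+\|\bC D-\ell_1^*\|_2^2 .
\]
The matrix $\bC_\tau$ minimizes $\mathrm{tr}(\bC\Sigma\bC^\top)+\tau|\bC|^2$ subject to $\bC G=\Id$. Therefore
\[
\|\bC_\tau D-\ell_1^*\|_2^2\le\|\bC^{(j)}D-\ell_1^*\|_2^2+\tau|\bC^{(j)}|^2 .
\]
Letting $\tau\downarrow0$ and then $j\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2} and Corollary \ref{cor}]
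Put $\varepsilon_n=n^{-1/2}+\delta_m$. Lemmas \ref{lem1} and \ref{lem2} give $|\hat M-M(\theta_n)|=O_p(\varepsilon_n)$, and the same bound holds with $\theta_0$ in place of $\theta_n$. By Proposition \ref{prop} and compactness, $|M(\theta)-M(\theta_0)|\ge c|\theta-\theta_0|$ on $\Theta$. Since $|M(\tilde\theta)-M(\theta_0)|\le2|\hat M-M(\theta_0)|$, we get $|\tilde\theta-\theta_0|=O_p(\varepsilon_n)$.

For $\theta$ near $\theta_0$ and $\tau\le1$, we have
\begin{equation}\label{Cb}
|\bC_\tau(\theta)|\le C\tau^{-1/2},\qquad|\bC_\tau(\theta)-\bC_\tau(\theta_0)|\le C\tau^{-3}|\theta-\theta_0|^{1/2}.
\end{equation}
The first bound follows by comparing $\bC_\tau$ with $(G^\top G)^{-1}G^\top$ in the minimization in Step 4. The second follows from Lemma \ref{lem1}(b), because $(\Sigma+\tau\Id)^{-1}$ has operator norm at most $\tau^{-1}$ and $G^\top(\Sigma+\tau\Id)^{-1}G\succeq c\,\Id$.

As $\bC_\tau G=\Id$, the update \eqref{est} satisfies
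\begin{align}
\hat\theta-\theta_n&=\bC_\tau(\tilde\theta)\{\hat M-M(\theta_n)\}+\bC_\tau(\tilde\theta)\{M(\theta_n)-M(\tilde\theta)-G(\tilde\theta)(\theta_n-\tilde\theta)\}\notag\\
&=\frac1n\sum_{d=1}^n\bC_\tau(\theta_0)\{\Psi_d-M(\theta_n)\}+O_p\big\{\tau^{-1/2}(\delta_m+n^{-1})+\tau^{-3}\varepsilon_n^{3/2}\big\}.\label{exp}
\end{align}

Suppose that $n\delta_m^2\to0$. Then $\tau\to0$, and eventually $\tau\ge\max(1/\log n,\,n^{1/2}\delta_m)$. So the remainder in \eqref{exp} is $o_p(n^{-1/2})$. The leading term depends only on $(v_d,Z_d)_{d\ge1}$, so we may compute its law in the linear version. By Lemma \ref{lem1}(b), it equals
\[
\frac1n\sum_{d=1}^n\bC_\tau(\theta_0)D_d^{\theta_n}+O_p(\tau^{-1/2}n^{-1}).
\]
By the same lemma and Proposition \ref{prop},
\[
\|\bC_\tau(\theta_0)D_1^{\theta_n}-\ell_1^*\|_2\le C\tau^{-1/2}n^{-1/4}+o(1)\to0 ,
\]
where $\ell_d^*$ is evaluated on the process with parameter $\theta_0$. Both sequences are stationary martingale differences for $\FF_d$. Hence the leading term is $n^{-1}\sum_d\ell_d^*+o_p(n^{-1/2})$. In particular, the update stays in $\Theta$ with probability tending to one. The central limit theorem for stationary ergodic martingale differences and the delta method give \eqref{clt}.

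For \eqref{rate}, every subsequence has a further subsequence along which either $n\delta_m^2\to0$ or $\tau\ge c$. In the first case \eqref{clt} applies. In the second, \eqref{exp} is $O_p(\varepsilon_n)$.

By \eqref{garch}, the Jacobian of $(\beta_H^g,\alpha_L^g,\omega_L^g)$ with respect to $(\beta_L,\alpha_L,\nu_L)$ is triangular with positive diagonal. So $\partial\theta^g/\partial\zeta^\top$ has full column rank, which gives the rank of $\Omega$.

Finally, suppose again that $n\delta_m^2\to0$. By \eqref{Cb}, Lemma \ref{lem1}(b), and Proposition \ref{prop}, $(\bC_\tau\Sigma\bC_\tau^\top)(\tilde\theta)\overset p\to E[\ell_1^*\ell_1^{*\top}]$. The corollary follows from Slutsky's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

The last assertion follows from Theorem \ref{thm2}, which applies along every sequence of laws in $\mathcal P_n(h)$.

For the lower bound, take $B$ and $W$ independent, with no intraday drift or jumps and a fixed noise law. Vary only $\zeta=\zeta_0+b/\sqrt n$. In Case B, add a jump at the end of each night equal to $(\beta_L/\beta_{L,0})^{1/2}-1$ times the diffusive overnight return. In both cases the total overnight return is then
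\[
\{(1-\lambda)/\beta_{L,0}\}^{1/2}R_d(1).
\]
Reveal $x_0$, the noise, the session increments of $B$, and $(W_d,R_d(1))_{d\le n}$. The data, including the continuous record of the sessions, are a function of these variables that does not depend on $\zeta$. It is enough to prove the bound for this larger experiment.

We first show that the law of $x_0$ is continuous in $\zeta$ in total variation. The variable $\chi_0$ has a density, being a positive combination of independent chi-squared variables. Given $x_{-1}$, $P_0$ is a translate of $\chi_0$. Given also $P_0$, $Q_0$ is a translate of $Z_0$, whose density is continuous in $(y_0,\zeta)$. By Scheff\'e's lemma and the continuity of translation in $L^1$, the transition law is continuous in $(x_{-1},\zeta)$ in total variation. In the linear version, $x_{-1}$ is a.s.\ continuous in $\zeta$, so the claim follows by bounded convergence. Since $\Phi$ is bounded, we may therefore keep the law of $x_0$ fixed at its value under $\theta_0$.

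The likelihood ratio is then $\prod_{d\le n}(1+V_{nd})^2$, where
\[
V_{nd}=\{p_\theta(R_d(1)\mid y_d)/p_{\theta_0}(R_d(1)\mid y_d)\}^{1/2}-1 .
\]
Consider the densities $p_\theta(r\mid y)$ with $y$ drawn from its law under $\theta_0$. Their square roots are continuously differentiable in $\zeta$. Formula \eqref{score} holds throughout $\UU$ and bounds the fourth moments of the scores uniformly, so the Fisher information is continuous. These two properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). Thus
\[
nE\{V_{n1}-b^\top\ell_1/(2\sqrt n)\}^2\to0 .
\]
Given the past at the close, the conditional mean of $V_{nd}$ is minus one half of its conditional second moment. The ergodic theorem and a Taylor expansion of the logarithm now give
\[
2\sum_{d=1}^n\log(1+V_{nd})=\frac1{\sqrt n}\sum_{d=1}^nb^\top\ell_d-\frac12b^\top\II b+o_p(1),
\qquad\frac1{\sqrt n}\sum_{d=1}^n\ell_d\overset d\to N(0,\II).
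\]
The experiment is therefore locally asymptotically normal with information $\II$.

In such an experiment, the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local asymptotic minimax risk for a parameter with derivative $\mathbf J$ from below by $E\Phi(N(0,\mathbf J\II^{-1}\mathbf J^\top))$. Taking $\mathbf J=\partial\theta^g/\partial\zeta^\top$ completes the proof. \qed

\end{document}
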